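# BEATING SEMIDEFINITE RELAXATION IS NP-HARD FOR POWER-LIMITED SEPARABLE QUADRATIC PROGRAMS WITH ARBITRARILY MANY CONSTRAINTS, WITH APPLICATIONS TO MULTICAST BEAMFORMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study subclasses of separable quadratically constrained quadratic programs that are defined by prescribing which data matrices may occur. The relaxed feasible sets are bounded, and the numbers of blocks and constraints are unrestricted. We prove that for every such subclass with a fixed block dimension, the worst-case ratio of semidefinite relaxation (SDR) is exactly the threshold of efficient approximation: blockwise rounding attains it, and any better ratio is NP-hard. We then determine the thresholds of several beamforming problems. For max-min-fair multigroup multicasting with at most $k$ users per group, a deterministic rounding achieves a fraction $(1-\epsilon)/k$ of the optimum under any number of power and interference constraints. Earlier guarantees decay with the total number of users and with the number of constraints. For every fixed $k\ge2$, achieving $(1+\epsilon)/k$ is NP-hard under per-antenna power constraints alone. We also obtain matching bounds for simultaneous wireless information and power transfer (SWIPT) with correlation-based energy constraints.

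***Index Terms*—** Semidefinite relaxation, separable quadratic program, hardness of approximation, multicast beamforming, SWIPT

## 1. INTRODUCTION

Many design problems in signal processing are nonconvex quadratically constrained quadratic programs (QCQPs), and semidefinite relaxation (SDR) is the standard way to handle them [1]. One replaces each vector variable by a positive semidefinite (PSD) matrix, solves the resulting semidefinite program (SDP), and rounds the solution back to rank one.

One line of work asks when this rounding loses nothing. The rank-reduction results in [2, 3] apply when there are few constraints. Li and Ma [4] showed that, under certain inequalities between the data matrices, a separable SDP has low-rank solutions however many constraints it has. Sagnol [5] had obtained a rank bound of this kind for packing SDPs, and Kojima, Kim and Arima [6] recently showed that exactness at all right-hand sides survives separable coupling.

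A second line bounds the loss when SDR is not tight [7, 8]. For multigroup multicasting with $M$ users in total, Gaussian randomization retains a fraction $\Omega(1/M)$ of the optimal signal-to-interference-and-noise ratio (SINR) under a sum-power constraint [9]. Under $p$ generalized power constraints, the bound is $\Omega(1/(M\log p))$; see [10, Proposition 1].

Neither line says whether another algorithm could do better. An instance with a large SDR gap shows only that SDR fails on it. Hardness matching an SDP gap is known for particular problems, such as Grothendieck-type problems [11]. General results of this kind exist for finite-domain constraint satisfaction, by reduction from Unique Games [12, 13]. Over the reals, nonconvexity is known to make exact feasibility NP-hard when all linear constraints are available [14].

In this paper we settle the question in the regime opened by [4], where the data matrices are restricted and the number of constraints is not. Let $\mathbb H^n$ denote the $n\times n$ Hermitian matrices, and consider

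$$\min_{X_1,\dots,X_m\in\mathbb H^n}\ \sum_{i=1}^m \mathrm{Tr}(C_iX_i)\tag{1a}$$

$$\text{s.t.}\quad \sum_{i=1}^m \mathrm{Tr}(F_{li}X_i)\le d_l,\quad l=1,\dots,p,\tag{1b}$$

$$X_i\succeq0,\quad \mathrm{rank}(X_i)\le r,\quad i=1,\dots,m.\tag{1c}$$

The case $r=1$ is the separable QCQP. The SDR omits the rank constraints, and we call an instance *power-limited* if the feasible set of its SDR is bounded.

Our main result is, informally, the following: *Whichever data matrices are allowed, the worst-case ratio of SDR on the resulting power-limited instances is the best ratio that any polynomial-time algorithm can guarantee, unless P = NP.* The proof turns an arbitrary SDR gap into an NP-hardness gap of the same size, using a hypergraph coloring theorem of Guruswami and Lee [15]. Section 2 gives the details. Section 3 combines the same idea with Ball's complex plank theorem [16] to find the exact thresholds of multicast beamforming problems.

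## 2. MAIN RESULT

Fix $n\ge2$, $1\le r\le n$, and nonempty sets $\mathcal C,\mathcal F\subset\mathbb H^n$ of matrices with rational real and imaginary parts. The sets may be infinite. We assume that

**(A)** some nonnegative combination of members of $\mathcal F$ is positive definite.

Without (A), no feasible power-limited instance exists. Let $\mathcal Q(\mathcal C,\mathcal F)$ consist of the power-limited rational instances of (1) in which every $C_i$ is a nonnegative multiple of a member of $\mathcal C$ and every $F_{li}$ lies in $\mathcal F\cup\{0\}$. The numbers $m$, $p$ and $d_l$ are arbitrary.

Write $f_r$ and $f_{\rm sdr}$ for the optimal values of (1) and of its SDR, with value $+\infty$ in case of infeasibility. An *$\alpha$-approximation* returns, for every feasible instance, a feasible point with objective value at most $\alpha f_r$. Thus $\alpha\ge1$ is the relevant range for minimizing a cost, $\alpha\le1$ for maximizing a gain, and $\alpha=1$ means exact solution. As is customary, we count solving an SDP as a polynomial-time step.

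**Theorem 1** *Assume (A), and let $\alpha>0$ be rational. Consider the following condition: for every $C\in\mathcal C$ and every $X\succeq0$ there is $Y\succeq0$ of rank at most $r$ such that*

$$\mathrm{Tr}(CY)\le\alpha\,\mathrm{Tr}(CX),\qquad \mathrm{Tr}(FY)\le \mathrm{Tr}(FX)\quad\text{for all }F\in\mathcal F.\tag{2}$$

*a) If the condition holds, then $f_r\le\alpha f_{\rm sdr}$ throughout $\mathcal Q(\mathcal C,\mathcal F)$, and SDR followed by blockwise rounding is a polynomial-time $\alpha$-approximation.*

*b) If it fails, then some instance has $f_r>\alpha f_{\rm sdr}$, and $\alpha$-approximation on $\mathcal Q(\mathcal C,\mathcal F)$ is NP-hard. More precisely, there are constants $\beta$ and $\delta>0$, and a polynomial-time reduction from SAT, with the following properties. Satisfiable formulas give $f_1\le\beta$. Unsatisfiable formulas give $f_r\ge\alpha\beta+\delta$, even after every $d_l$ is increased by $\delta$.*

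We need one result from complexity theory.

**Lemma 1 (Guruswami and Lee [15])** *Fix integers $Q,k\ge2$ and $\tau>0$. Given a $Qk$-uniform hypergraph $(V,E)$ with vertex weights $\mu_x\ge0$ summing to one, it is NP-hard to distinguish the following cases.*

*YES: There is a coloring $c:V\to\{1,\dots,k\}$ in which every hyperedge contains each color at least $Q-1$ times.*

*NO: Every vertex set of weight at least $\tau$ contains a hyperedge.*

In the YES case, the color counts $q_1,\dots,q_k$ of a hyperedge sum to $Qk$. They therefore satisfy

$$q_c\le Q+k,\qquad \sum_{c=1}^k|q_c-Q|\le2k.\tag{3}$$

In the NO case, every labeling of $V$ with at most $1/\tau$ labels is constant on some hyperedge.

*Proof of Theorem 1:* For a), let $(X_1,\dots,X_m)$ solve the SDR. By (2), each $i$ has a PSD matrix $Y_i$ of rank at most $r$ with $\mathrm{Tr}(C_iY_i)\le\alpha\mathrm{Tr}(C_iX_i)$ and $\mathrm{Tr}(F_{li}Y_i)\le\mathrm{Tr}(F_{li}X_i)$ for all $l$. Summing over $i$ gives a feasible point with value at most $\alpha f_{\rm sdr}\le\alpha f_r$. For $\alpha=r=1$, this is the blockwise argument of [6].

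To compute $Y_i$, write $Y_i=LL^H$ with $L\in\mathbb C^{n\times r}$. We must solve $p+1$ quadratic inequalities in a constant number of real unknowns, which takes polynomial time [17].

We prove b) in four steps.

*Step 1: A finite gap instance.* Suppose that the condition fails for $(C,X)$. Consider pairs $(\mathcal G,\delta)$, where $\delta>0$ and $\mathcal G\subset\mathcal F$ is a finite set satisfying (A). To each pair associate the set of PSD matrices $Y$ of rank at most $r$ with

$$\mathrm{Tr}(CY)\le\alpha\mathrm{Tr}(CX)+4\delta,\qquad \mathrm{Tr}(FY)\le\mathrm{Tr}(FX)+4\delta\quad(F\in\mathcal G).$$

These sets are compact, their common intersection is empty, and any finite intersection of them contains another one of them. Hence one of them is empty. Fix its $\delta$, write $\mathcal G=\{F_1,\dots,F_t\}$, and put $b=\alpha\mathrm{Tr}(CX)+4\delta$. Every $Y\succeq0$ of rank at most $r$ then obeys

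$$\mathrm{Tr}(F_jY)\le\mathrm{Tr}(F_jX)+4\delta\ \text{ for all }j\quad\Longrightarrow\quad\mathrm{Tr}(CY)>b.\tag{4}$$

Choose rational numbers $d_j\in[\mathrm{Tr}(F_jX)+\delta,\ \mathrm{Tr}(F_jX)+2\delta]$. The one-block instance with objective matrix $C$ and constraints $\mathrm{Tr}(F_jY)\le d_j$ has $f_{\rm sdr}\le\mathrm{Tr}(CX)$ and $f_r\ge b$. Thus $f_r>\alpha f_{\rm sdr}$.

*Step 2: The reduction.* We first split $X$ into rank-one matrices of equal cost, in the manner of [18]. Choose a unitary $U$ for which $U^HX^{1/2}CX^{1/2}U$ has constant diagonal. One can diagonalize and then apply the unitary discrete Fourier transform (DFT). The columns $v_1,\dots,v_n$ of $\sqrt n\,X^{1/2}U$ satisfy

$$X=\frac1n\sum_{c=1}^n v_cv_c^H,\qquad v_c^HCv_c=\mathrm{Tr}(CX).\tag{5}$$

Choose the following constants in order:

- an integer $D\ge\max_{j,c}|v_c^HF_jv_c|$;
- an integer $Q\ge\max\{2,2D/\delta\}$, and $q=Qn$;
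- a rational $\beta\ge\mathrm{Tr}(CX)$ with $\alpha\beta\le\alpha\mathrm{Tr}(CX)+\delta$;
- a bound $B\ge1$ for $|\mathrm{Tr}(CY)|$ on the compact set $\{Y\succeq0:\mathrm{Tr}(F_jY)\le D+\delta\text{ for all }j\}$;
- a number $\tau>0$ with $t\tau(B+|b|)\le\delta$.

Take a hypergraph from Lemma 1 with parameters $Q$, $k=n$ and $\tau$. Assign one block to each vertex, and form the instance

$$\min\ \sum_{x\in V}\mu_x\mathrm{Tr}(CX_x)\tag{6a}$$

$$\text{s.t.}\quad\sum_{x\in e}\mathrm{Tr}(F_jX_x)\le q\,d_j,\quad e\in E,\ j=1,\dots,t,\tag{6b}$$

$$\mathrm{Tr}(F_jX_x)\le D,\quad x\in V,\ j=1,\dots,t,\tag{6c}$$

together with (1c). It has polynomial size. It is power-limited by (6c), so it belongs to $\mathcal Q(\mathcal C,\mathcal F)$.

*Step 3: The YES case.* Set $X_x=v_{c(x)}v_{c(x)}^H$. Then (6c) holds, and the objective equals $\mathrm{Tr}(CX)\le\beta$. By (3) and (5), the left side of (6b) is

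$$\sum_c q_c\,v_c^HF_jv_c\le q\,\mathrm{Tr}(F_jX)+2nD\le q\,(\mathrm{Tr}(F_jX)+\delta)\le q\,d_j.$$

Hence $f_1\le\beta$.

*Step 4: The NO case.* Let the matrices $Y_x\succeq0$ have rank at most $r$ and violate each constraint by at most $\delta$. Define

$$I_j=\{x\in V:\mathrm{Tr}(F_jY_x)>\mathrm{Tr}(F_jX)+4\delta\}.$$

A hyperedge inside $I_j$ would violate (6b) by more than $2q\delta$. Therefore each $I_j$ has weight less than $\tau$. By (4), every vertex outside $I_1\cup\dots\cup I_t$ has $\mathrm{Tr}(CY_x)>b$. Every remaining vertex has $\mathrm{Tr}(CY_x)\ge-B$. The objective is thus at least

$$b-t\tau(B+|b|)\ge b-\delta\ge\alpha\beta+\delta.$$

An $\alpha$-approximation would return a value at most $\alpha\beta$ in the YES case, and so would separate the two cases. ■

Theorem 1 reduces a question about all efficient algorithms to a question about a single $n\times n$ matrix. It has the following immediate consequence.

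**Corollary 1** *Assume (A) and P $\ne$ NP. For rational $\alpha>0$, the subclass $\mathcal Q(\mathcal C,\mathcal F)$ has a polynomial-time $\alpha$-approximation if and only if $f_r\le\alpha f_{\rm sdr}$ on all of its instances.*

For example, consider maximizing $\sum_i w_i^HA_iw_i$ under arbitrary PSD constraint matrices, where $A_i\succeq0$ has rank at most $k\le n$. Condition (2) requires $Y\preceq X$. It holds with $\alpha=1/k$ for $Y=X^{1/2}uu^HX^{1/2}$, where $u$ is a unit principal eigenvector of $X^{1/2}AX^{1/2}$. It fails for larger $\alpha$ when $X=I$ and $A$ is a rank-$k$ projector. The threshold is therefore exactly $1/k$.

The case $\alpha=1$ shows how far the matrix conditions of [4] can be weakened.

**Corollary 2** *Suppose that $\mathcal F$ contains $\mathcal C$ and all rational PSD matrices. If every nonnegative combination of members of $\mathcal F$ has at most $r$ negative eigenvalues, then $f_r=f_{\rm sdr}$ throughout $\mathcal Q(\mathcal C,\mathcal F)$. Otherwise the subclass is NP-hard.*

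*Proof:* Assume the eigenvalue condition. Given $X\succeq0$, choose $Y\succeq0$ of least trace subject to $\mathrm{Tr}(FY)\le\mathrm{Tr}(FX)$ for all $F\in\mathcal F$. Suppose that the range of $Y$ contains an $(r+1)$-dimensional subspace $\mathcal S$. No nonnegative combination of members of $\mathcal F$ is negative definite on $\mathcal S$. By separation of convex cones, there is a nonzero $Z\succeq0$, supported on $\mathcal S$, with $\mathrm{Tr}(FZ)\ge0$ for all $F\in\mathcal F$. Subtracting a small multiple of $Z$ from $Y$ contradicts minimality. Hence (2) holds with $\alpha=1$.

Conversely, suppose that a nonnegative combination $G$ is negative definite on such a subspace $\mathcal S$. Let $X$ be the projector onto $\mathcal S$. Any $Y$ as in (2) makes $X-Y$ a nonzero PSD matrix supported on $\mathcal S$. Then $\mathrm{Tr}(G(X-Y))<0$, contradicting (2). Now apply Theorem 1. ■

**Remark 1** The problem in [4] has an extra variable $X_{m+1}$ of unrestricted rank. Write its constraints as in (1b), and subtract the matrix of $X_{m+1}$ from that of $X_i$ in the objective and in each constraint. Under the conditions of [4], all these differences are PSD except one, which has rank $r_i$. The argument above gives $Y_i\preceq X_i$ of rank at most $r_i$. Moving $X_i-Y_i$ into $X_{m+1}$, as is done for radar signals in [19], recovers the existence of the low-rank solutions of [4]. The eigenvalue condition covers other families too. One example for $r=1$ is the cone of matrices whose two smallest eigenvalues have a nonnegative sum.

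**Remark 2** Theorem 1 also covers approximations that loosen the constraints. Pair each $F$ with a matrix $F'$ against which the output is tested, and assume that the matrices $F'$ also satisfy (A). The same proof applies with $\mathrm{Tr}(F'Y)$ in place of $\mathrm{Tr}(FY)$.

## 3. APPLICATIONS

Physical models allow fewer constraints than $\mathcal Q(\mathcal C,\mathcal F)$ does. For instance, a user's desired signal comes from only one beamformer. The hardness results in this section therefore need their own reductions.

### 3.1. Multicast Beamforming with Per-Antenna Power Constraints

A base station with $N$ antennas serves $m$ groups with beamformers $w_1,\dots,w_m$ [20, 21]. User $u$ has noise variance $\sigma_u^2>0$ and channel matrix $R_u\succeq0$. This is $h_uh_u^H$ for a known channel $h_u$, and a correlation matrix otherwise. If $u$ belongs to group $g$, then

$$\mathsf{SINR}_u=\frac{w_g^HR_uw_g}{\sum_{i\ne g}w_i^HR_uw_i+\sigma_u^2}.\tag{7}$$

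We consider the power-limited problem

$$\max_{\{w_i\}}\ \min_u\ \mathsf{SINR}_u\qquad\text{s.t.}\quad\sum_{i=1}^m w_i^HF_{li}w_i\le d_l,\quad l=1,\dots,p,\tag{8}$$

where $F_{li}\succeq0$. This includes sum-power constraints, per-antenna power constraints (PAPCs) and interference constraints. Its SDR replaces $w_iw_i^H$ by $W_i\succeq0$ and is solved by bisection.

Define the *load* of a group as the sum of $\mathrm{rank}(R_u)$ over its users. For known channels, the load is the group size.

**Theorem 2** *Consider problem (8) with all loads at most $k$, and let $0<\epsilon<1$.*

*a) From any feasible SDR point with minimum SINR $\gamma$, one can deterministically compute feasible beamformers with minimum SINR at least $(1-\epsilon)\gamma/k$. The number of operations is polynomial in the problem size and $1/\epsilon$.*

*b) For fixed $k\ge2$ and $\epsilon$, attaining a fraction $(1+\epsilon)/k$ of the optimum is NP-hard under PAPCs alone. This holds for known channels with at most $k$ users per group. It also holds for unicast with correlation matrices of rank at most $k$.*

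Part a) rests on the next lemma. Its existence statement, even with $\epsilon=0$, follows from Ball's theorem [16]. The algorithm is a quantitative form of the maximum-modulus proofs in [22, 23].

**Lemma 2** *Given $W\succeq0$, vectors $h_1,\dots,h_k\in\mathbb C^N$ and $0<\epsilon<1$, one can find, in $\mathrm{poly}(N,k,1/\epsilon)$ operations, a vector $w$ such that*

$$ww^H\preceq W,\qquad |h_j^Hw|^2\ge\frac{1-\epsilon}{k}\,h_j^HWh_j,\quad j=1,\dots,k.$$

*Proof:* Write $W=LL^H$. Indices with $L^Hh_j=0$ may be discarded. Let $v_j$ be the unit vector along $L^Hh_j$. It suffices to find a unit vector $y$ with $|v_j^Hy|^2\ge(1-\epsilon)/k$ for all $j$, and to set $w=Ly$. We increase the potential

$$\Psi(y)=\|y\|^{-2k}\prod_{j=1}^k|v_j^Hy|^2\le1.$$

Start with $y=\sum_j s_j3^{-j}v_j$. Choose the signs $s_j=\pm1$ successively so that $|v_j^H\sum_{i\le j}s_i3^{-i}v_i|\ge3^{-j}$. Then $|v_j^Hy|\ge3^{-j}/2$ and $\|y\|\le1/2$, so $\Psi(y)\ge3^{-k(k+1)}$.

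Normalize $y$, and suppose that $a=|v_j^Hy|^2<(1-\epsilon)/k$ for some $j$. For $z\in\mathbb C$, put $y(z)=y+(z-1)(v_j^Hy)v_j$. Then

$$\|y(z)\|^2=1+a(|z|^2-1),\qquad\prod_i v_i^Hy(z)=z\,g(z),$$

where $g$ is a polynomial of degree less than $k$ and $|g(1)|^2=\Psi(y)$.

The maximum of $|g|$ on the circle $|z|^2=1+\epsilon$ is at least $|g(1)|$. By Bernstein's inequality, the angular derivative of $g$ on that circle is at most $k$ times this maximum. Hence one of $\lceil32k/\epsilon^2\rceil$ equally spaced points on the circle has $|g(z)|\ge(1-\epsilon^2/10)|g(1)|$. At that point,

$$\frac{\Psi(y(z))}{\Psi(y)}\ge\Big(1-\frac{\epsilon^2}{10}\Big)^2\frac{1+\epsilon}{(1+a\epsilon)^k}\ge e^{-\epsilon^2/4}\,e^{\epsilon-\epsilon^2/2}\,e^{-\epsilon(1-\epsilon)}=e^{\epsilon^2/4}.$$

Replace $y$ by the best of these candidates and repeat. The process stops after $O(k^2/\epsilon^2)$ updates. ■

*Proof of Theorem 2:* For a), split the channel matrices of group $g$ into at most $k$ rank-one terms in total, and apply Lemma 2 to $W_g$. Each desired signal retains a fraction $(1-\epsilon)/k$ of its power. Since $w_gw_g^H\preceq W_g$, no interference term or constraint function increases.

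For b), we may take $\epsilon$ rational. Put $\eta=\epsilon/8$. By compactness, there is a finite set $\mathcal A\subset\mathbb C^k$ of rational vectors with $\|a\|^2\le1+\eta$ such that every $y\in\mathbb C^k$ has $|a^Hy|\ge\|y\|$ for some $a\in\mathcal A$. Apply Lemma 1 with $Q\ge k/\eta$ and $\tau=1/|\mathcal A|$. Let $q=Qk$, and let $\Gamma\ge4k$ be a large integer constant.

*The antennas.* Each vertex $x$ has $k$ antennas, on which a beamformer $w$ takes the value $w[x]\in\mathbb C^k$. Each pair $\ell=(e,a)\in E\times\mathcal A$ has a monitor antenna with value $w[\ell]$, and two guard antennas with values $w[\ell,1]$ and $w[\ell,2]$. Monitor antennas have power budget $(1+\eta)^2q$. All other antennas have budget $1$. Define

$$\Delta_\ell(w)=w[\ell]-\sum_{x\in e}a^Hw[x].$$

*The users.* We specify each channel by the amplitude $h^Hw$ that it delivers. Each vertex $x$ has a group of $k$ users, who receive the $k$ entries of $w[x]$. Each $(\ell,s)$ with $s\in\{1,2\}$ has a group consisting of one guard user, who receives $w[\ell,s]+\Gamma\Delta_\ell(w)$. All noise variances equal $1/\Gamma$.

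*The YES case.* Let $\phi_1,\dots,\phi_k$ be the columns of the unnormalized DFT matrix. Their entries have modulus one, and $\sum_c\phi_c\phi_c^H=kI$. Set $w_x[x]=\phi_{c(x)}$ and $w_x[(e,a)]=a^H\phi_{c(x)}$ for $e\ni x$, with all other entries zero. Each guard group uses the unit vector on its own guard antenna.

Every $\Delta_\ell$ vanishes on every beamformer. There is no interference, and every SINR equals $\Gamma$. By (3), the power on a monitor antenna is

$$\sum_cq_c|a^H\phi_c|^2\le(Q+k)k\|a\|^2\le(1+\eta)^2q.$$

The other budgets are met as well, so the optimum is at least $\Gamma$.

*The NO case.* Suppose that feasible beamformers give every user an SINR of at least $\gamma=(1+\epsilon)\Gamma/k\ge4$. Adding the $k$ SINR inequalities of group $x$ gives

$$\|w_x[x]\|^2\ge\gamma\Big(\sum_{g\ne x}\|w_g[x]\|^2+\frac k\Gamma\Big).\tag{9}$$

The left side is at most $k$. Therefore

$$\|w_x[x]\|^2\ge1+\epsilon,\qquad\|w_g[x]\|^2\le k/\gamma\quad(g\ne x).\tag{10}$$

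Fix $\ell$, and let $S_1,S_2$ be the magnitudes of the desired amplitudes at its two guard users. The amplitudes that any one beamformer delivers to these users differ by at most $2$. Their SINR inequalities thus imply $S_2\ge2(S_1-2)$ and $S_1\ge2(S_2-2)$, so $S_1,S_2\le4$. Every interfering amplitude at a guard user then has magnitude at most $2$. Since $|w_x[\ell,1]|\le1$, we obtain

$$|\Delta_\ell(w_x)|\le3/\Gamma\quad\text{for all }x\in V.\tag{11}$$

Label each $x$ by some $a\in\mathcal A$ with $|a^Hw_x[x]|\ge\|w_x[x]\|$. Some hyperedge $e$ has a constant label $a$. For $\ell=(e,a)$ and every $x\in e$, (10) and (11) give

$$|w_x[\ell]|\ge\sqrt{1+\epsilon}-\frac3\Gamma-2q\sqrt{k/\gamma}\ge\sqrt{1+\epsilon/2},$$

provided that $\Gamma$ is large enough in terms of $k$, $q$ and $\epsilon$. This monitor antenna carries power at least $(1+\epsilon/2)q>(1+\eta)^2q$, a contradiction. Hence the optimum is less than $(1+\epsilon)\Gamma/k$.

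For unicast, replace the users of group $x$ by one user with noise variance $k/\Gamma$, whose correlation matrix is the projector onto the antennas of $x$. Its SINR is $\Gamma$ in the YES case, and its SINR inequality in the NO case is (9). The rest is unchanged. ■

For $k=1$, letting $\epsilon\to0$ recovers the tightness of SDR for unicast with PAPCs [4]. For groups of bounded size, the guarantee in Theorem 2 stays constant as the network grows, whereas those in [9, 10] tend to zero.

### 3.2. Simultaneous Wireless Information and Power Transfer

Now add an energy signal with covariance $\Phi\succeq0$, as in [4, 24]. The total transmit covariance is $S=\sum_iw_iw_i^H+\Phi$. We maximize the minimum SINR subject to PAPCs on $S$ and energy constraints $\mathrm{Tr}(G_lS)\ge b_l$. Here $G_l\succeq0$ is the correlation matrix of an energy receiver and may have any rank.

The denominator of (7) gains the term $\theta\,\mathrm{Tr}(R_u\Phi)$, where $\theta=0$ if the users cancel the energy signal and $\theta=1$ if they do not. For unicast with known channels, SDR is tight in both cases [4]. For larger loads the two cases behave very differently. Define

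$$\psi_\theta(\gamma)=\frac{\gamma}{k+\theta(k-1)\gamma}.$$

**Theorem 3** *Consider this SWIPT problem with all loads at most $k$, where $k\ge2$. Let $\theta\in\{0,1\}$ and $0<\epsilon<1$.*

*a) A feasible SDR point with minimum SINR $\gamma$ can be rounded to a feasible design with minimum SINR at least $(1-\epsilon)\psi_\theta(\gamma)$. The number of operations is polynomial in the problem size and $1/\epsilon$.*

*b) For fixed $k$, $\epsilon$ and rational $\gamma>0$, it is NP-hard to distinguish an optimum of at least $\gamma$ from an optimum of at most $(1+\epsilon)\psi_\theta(\gamma)$. This holds even when the information receivers have known channels.*

*Proof:* For a), apply Lemma 2 with accuracy $\epsilon/2$, and add every $W_g-w_gw_g^H$ to $\Phi$. This leaves $S$ unchanged. Each desired signal retains a fraction $t=(1-\epsilon/2)/k$ of its power.

If $\theta=0$, interference does not increase. If $\theta=1$, the total received power including noise is unchanged, and the desired signal accounts for a fraction at least $t\gamma/(1+\gamma)$ of it. In either case,

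$$\mathsf{SINR}_u\ge\frac{t\gamma}{1+\theta(1-t)\gamma}\ge\frac{1-\epsilon/2}{1+\epsilon/2}\,\psi_\theta(\gamma)\ge(1-\epsilon)\psi_\theta(\gamma).$$

For b), fix a large $Q$. Choose a finite set $\mathcal A\subset\mathbb C^k$ of nonzero rational vectors such that every PSD matrix $Z\in\mathbb H^k$ of trace at most $k$ satisfies

$$a^HZa\le(\lambda_{\min}(Z)+1/Q)\|a\|^2\tag{12}$$

for some $a\in\mathcal A$. Apply Lemma 1 with $\tau=1/|\mathcal A|$. Use only the vertex antennas and vertex groups of Section 3.1, with unit budgets and noise variance $1/\gamma$. Write $S[x]$ for the diagonal block of $S$ at vertex $x$, and impose the energy constraints

$$\sum_{x\in e}a^HS[x]a\ge(Q-1)k\|a\|^2,\qquad e\in E,\ a\in\mathcal A.\tag{13}$$

In the YES case, take $w_x[x]=\phi_{c(x)}$, with all other entries zero, and $\Phi=0$. Then (13) holds and every SINR equals $\gamma$.

In the NO case, take any feasible design and label $x$ by a vector satisfying (12) for $Z=S[x]$. On a hyperedge with constant label, (12) and (13) yield a vertex $x$ with $\lambda_{\min}(S[x])\ge1-2/Q$. Since $\mathrm{Tr}(S[x])\le k$, we get

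$$\|w_x[x]\|^2\le\lambda_{\max}(S[x])\le1+2k/Q.$$

Some user in group $x$ therefore has desired power at most $s=1/k+2/Q$. Its total received power, excluding noise, is at least $1-2/Q$. Its SINR is at most $\gamma s$ if $\theta=0$, and at most $s/(1-2/Q-s+1/\gamma)$ if $\theta=1$. These bounds tend to $\psi_\theta(\gamma)$ as $Q\to\infty$, so a sufficiently large constant $Q$ proves the claim. ■

Observe that $\psi_1(\gamma)<1/(k-1)$ for every $\gamma$. Without cancellation, every constant-factor approximation is thus NP-hard, even with two users per group. With cancellation, the threshold for two users per group is $1/2$.

**Remark 3** The rounding in Theorem 3 keeps $S$ fixed and decreases each message covariance. It therefore preserves any shaping constraints on $S$ and any caps on eavesdroppers' SINRs, with $\Phi$ acting as artificial noise. Part a) with $\theta=1$ thus extends to multicast versions of the security model in [4].

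### 3.3. Multicast Beamforming with a Sum-Power Constraint

The original formulation in [20] has only a sum-power constraint. Theorem 2 improves its guarantee from $\Omega(1/M)$ to $(1-\epsilon)/k$. The next result shows that this order is optimal.

**Theorem 4** *There is an absolute constant $c_0$ such that, for every fixed $k>c_0$, attaining a fraction $c_0/k$ of the optimum of (8) is NP-hard with known channels, at most $k$ users per group, and only a sum-power constraint.*

*Proof:* We reduce from 3-colorability of connected graphs of maximum degree four [25]. Let the graph have $\nu$ vertices. Put $T=\lfloor\sqrt{k/96}\rfloor$ and $\Lambda=\nu T^2$. Let $\mathcal Z$ consist of the $4T^2$ numbers $(a+\mathrm ib)/T$, where $a,b$ are odd integers of modulus less than $2T$.

Use antennas $(x,c)$ for vertices $x$ and colors $c\in\{1,2,3\}$. The power budget is $\nu$ and the noise variance is $T^{-2}$. Each vertex $x$ has one group. For each neighbor $y$, color $c$, number $\zeta\in\mathcal Z$ and sign, this group has a user who receives

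$$\Lambda\Big(\zeta\,w[x,c]+\sum_{c'\ne c}w[x,c']\Big)\pm w[y,c].\tag{14}$$

There are at most $96T^2\le k$ users per group.

Given a proper coloring, let $w_x$ be the unit vector on antenna $(x,c(x))$. Users with $c=c(x)$ have desired power at least $2\Lambda^2/T^2$ and no interference. The others have desired power $\Lambda^2$ and interference at most $1$. Every SINR is at least $\Lambda^2/2$.

If there is no proper coloring, take any feasible beamformers and color $x$ by a $c$ that maximizes $|w_x[x,c]|$. Some adjacent $x,y$ share a color $c$. Name them so that $|w_x[x,c]|\le\rho:=|w_y[y,c]|$.

Every complex number of modulus at most $2$ is within $\sqrt2/T$ of $\mathcal Z$. Hence some $\zeta$ makes the bracket in (14), evaluated at $w_x$, at most $\sqrt2\rho/T$ in modulus. For one of the two signs, the amplitude delivered by $w_y$ has modulus at least $\rho$. By the Cauchy–Schwarz inequality, the corresponding user has

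$$\mathsf{SINR}\le\frac{(\sqrt2\Lambda\rho/T+\sqrt\nu)^2}{\rho^2+T^{-2}}\le\frac{2\Lambda^2}{T^2}+\nu T^2\le\frac{3\Lambda^2}{T^2}.$$

The ratio between the two cases is at most $6/T^2=O(1/k)$. ■

## 4. CONCLUSIONS

We have shown that SDR has the best possible worst-case ratio, unless P = NP, on every power-limited separable QCQP subclass of fixed block dimension that is defined only by its allowed data matrices. For multigroup multicasting with PAPCs and a fixed bound $k$ on the group size, the approximation threshold is exactly $1/k$. We also found exact thresholds for SWIPT with correlation-based energy constraints. The hardness results concern worst-case instances of growing size, so they do not rule out better performance on typical channels. Under a sum-power constraint alone the threshold has order $1/k$, and its exact constant remains open.
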